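\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Optimal active learning in the geometric block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric block model places the nodes of two hidden communities at latent random points of a circle. Two nodes are joined when their distance is at most $\theta_1\log(n)/n$ within a community, or at most $\theta_2\log(n)/n$ across communities. Chien, Tulino and Llorca showed that a sub-linear number of label queries gives exact recovery for a range of parameters with $\theta_1\geq\max\{2\theta_2,2\}$. Let $\kappa=\min\{\theta_1,2(\theta_1-\theta_2)\}$. Recovery without queries is known to be impossible when $\kappa<1$. We prove that for all $\theta_1>\theta_2>0$ in this regime, the optimal query complexity is $\Theta(n^{1-\kappa}\log n)$. The upper bound comes from a parity rule: every induced claw contains an odd number of nodes from each community. Our algorithm solves the resulting linear system and queries its free variables. It runs in polynomial time, uses one batch of queries, needs no model parameters, and never returns a wrong partition. The lower bound holds for all adaptive algorithms. If the positions are observed, the optimal query complexity is $\Theta(n^{1-\kappa})$, so hiding them costs a factor of order $\log n$.
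\end{abstract}

\section{Introduction}

Community detection asks for the hidden labels of the nodes of a graph whose edges depend on those labels. Its most demanding form is exact recovery, in which every node must be classified correctly, up to renaming the communities.

The standard test case is the stochastic block model (SBM), where edges are independent given the labels. Exact recovery in the SBM has a sharp threshold~\cite{abbe}, below which the graph does not carry enough information. Active learning supplies what is missing by letting the learner ask for the labels of nodes of its choice. Gadde et al.~\cite{gadde} showed that a sub-linear number of such queries can suffice below the threshold.

Sparse SBM graphs have few triangles, while many real networks have a great number. The geometric block model (GBM) of Galhotra, Mazumdar, Pal and Saha~\cite{gmps18,gmps23} produces triangles by giving each node a latent position. Nearby nodes are joined, with a radius proportional to $\theta_1$ inside a community and to $\theta_2<\theta_1$ across communities. The quantity that governs this paper is
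\[
\kappa=\min\{\theta_1,\;2(\theta_1-\theta_2)\}.
\]
By~\cite{gmps23}, no unsupervised method achieves exact recovery when $\kappa<1$.

Chien, Tulino and Llorca~\cite{ctl} began the study of active learning in the GBM. Their two algorithms delete edges that lie in few triangles and then query labels. They use $O(n^{1-\epsilon}\log^3n+\log n)$ and $O(n^{1-R/2})$ queries, where $\epsilon$ and $R$ are defined through binomial tail bounds. These guarantees assume $\theta_1\geq2\theta_2$ and $\theta_1\geq2$, which forces $\kappa\geq2$. They leave open how many queries are needed when $\kappa<1$, where queries cannot be avoided.

\subsection{Contributions}

We answer this question up to a constant factor.

First, we give a polynomial-time algorithm that always recovers the communities and makes $O(n^{1-\kappa}\log n)$ queries in expectation, for every $\theta_1>\theta_2>0$ (Theorem~\ref{thm:upper}). When $\kappa<1$, the bound also holds with high probability. The algorithm uses a different motif from~\cite{ctl}, the induced claw, each copy of which gives an exact linear equation for the labels.

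Second, we prove that for $\kappa<1$ every algorithm needs $\Omega(n^{1-\kappa}\log n)$ queries, even if it is adaptive, knows the parameters and has unlimited computing power (Theorem~\ref{thm:lower}). We know of no earlier sub-linear upper bound, and no earlier polynomial lower bound, anywhere in this regime.

Third, we show that the optimal query complexity is $\Theta(n^{1-\kappa})$ when the positions are observed (Theorem~\ref{thm:observed}). In particular, the usual way of proving lower bounds in the GBM, which is to reveal the positions, cannot give the correct order.

\subsection{Related work}

\textbf{Active learning on graphs--}
The closest work is~\cite{ctl}, whose first algorithm builds on the $S^2$ algorithm for general graphs~\cite{dnz}. For the SBM, label queries are studied in~\cite{gadde} and noisy neighborhood queries in~\cite{basu}.

\textbf{Unsupervised recovery in geometric models--}
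Galhotra et al.~\cite{gmps23} analyze triangle counting and relate the GBM with observed positions to the connectivity of random annulus graphs. We use their reduction in Theorem~\ref{thm:observed}. Yu and Su~\cite{yusu} recently improved the sufficient conditions for recovery with latent positions. Sharp thresholds for related models with observed positions appear in~\cite{akl,gnw}.

\textbf{Deterministic motifs--}
Yu and Su~\cite[Proposition 4]{yusu} observe that the common neighbors of two non-adjacent nodes from the same community form a clique. This is the nearest precedent we know for our parity rule. The rule also extends the classical fact that unit interval graphs have no induced claw~\cite{roberts}. Decoding noiseless parity measurements by Gaussian elimination is standard; see~\cite{als} for its use in community recovery on hypergraphs. In our setting the equations are strongly dependent, and the main work is to bound the corank of the system.

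\section{Notation and the geometric block model}

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $\F$ is the field with two elements. Logarithms are natural. The parameters $\theta_1>\theta_2>0$ are fixed, and all constants may depend on them. The number of nodes $n$ is even and sufficiently large.

\begin{definition}[GBM~\cite{gmps18,ctl}]
Let $V=[n]$, and let $\sigma:V\to\{1,2\}$ take each value $n/2$ times. Draw independent uniform positions $X_v$, $v\in V$, on a circle of length one. In the graph $G\sim\mathrm{GBM}(n,\sigma,\theta_1,\theta_2)$, two nodes with equal labels are adjacent if and only if their distance is at most $\theta_1\log(n)/n$. Two nodes with different labels are adjacent if and only if their distance is at most $\theta_2\log(n)/n$.
\end{definition}

An algorithm sees $G$, and a query at $v$ returns $\sigma(v)$. It achieves \emph{exact recovery} if it outputs $\sigma$ or $3-\sigma$. Our upper bounds hold for every $\sigma$. Our lower bounds hold for uniformly random $\sigma$, and hence for the worst $\sigma$.

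We rescale the circle to length $N=n/2$, so that each community has density one, and we write $x_v=NX_v$. Set
\[
a=\tfrac{\theta_1}{2}\log n,\qquad b=\tfrac{\theta_2}{2}\log n,\qquad d=a-b,\qquad \mu=\min\{a,2d\}.
\]
The two radii are now $a$ and $b$, and $e^{-2\mu}=n^{-\kappa}$. We identify arcs of length $O(\log n)$ with intervals of the line. We ignore events of probability zero, such as two nodes sharing a position.

A \emph{site} is a pair (position, label), and node $v$ \emph{occupies} the site $(x_v,\sigma(v))$. The \emph{segment} $(l,r)_i$ is the set of sites with label $i$ and position in $(l,r)$. A set $S$ of sites is \emph{void} if no node occupies a site in it. Its total length, summed over the two labels, is $|S|$. For a fixed set $S$, whether or not we condition on the position of one node,
\begin{equation}\label{eq:void}
\Prob(S\text{ is void})\leq e^{-|S|(N-1)/N}\leq e^{2-|S|}.
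\end{equation}

\subsection{Limits of unsupervised and active learning in the GBM}

If the positions are observed, unsupervised exact recovery is possible for $\kappa>1$ and impossible for $\kappa<1$~\cite{gmps23}. The guarantees of~\cite{gmps23,yusu} for latent positions require more. For example, the algorithm of~\cite{gmps23} is guaranteed to work at $\theta_2=1$ when $\theta_1\geq8.96$. The condition of~\cite{yusu} asks for $\theta_1-\theta_2$ to be at least of order $\sqrt{\theta_2}$ when $\theta_2$ is large.

Table~\ref{tbl} lists the query complexities that we establish for $\kappa<1$. Its two rows come from different obstructions. In the first, the graph breaks into many components. In the second, many individual nodes can change label, and move a little, without changing the graph.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Regime & Observed positions & Latent positions\\
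\midrule
$\theta_1>2\theta_2$ and $\theta_1<1$ & $\Theta(n^{1-\theta_1})$ & $\Theta(n^{1-\theta_1}\log n)$\\
$\theta_1\leq2\theta_2$ and $\theta_1-\theta_2<1/2$ & $\Theta(n^{1-2(\theta_1-\theta_2)})$ & $\Theta(n^{1-2(\theta_1-\theta_2)}\log n)$\\
\bottomrule
\end{tabular}
\caption{The optimal number of queries for exact recovery with probability $1-o(1)$.}\label{tbl}
\end{table}

\section{An active learning algorithm in the GBM}

Our algorithm has two phases. Phase 1 is unsupervised and collects linear equations that the labels must satisfy. Phase 2 queries the variables that these equations leave free.

A \emph{claw} is a set of four nodes inducing $K_{1,3}$, that is, a center adjacent to three pairwise non-adjacent leaves.

\begin{lemma}[Parity rule]\label{lma:parity}
Assume $n\geq4\theta_1\log n$. Every claw has three nodes in one community and one node in the other.
\end{lemma}

\begin{proof}
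The claw lies within distance $a$ of its center $c$. It is therefore contained in an arc of length $2a\leq N/2$, on which distances are those of the line. Name the leaves so that $x_z<x_q<x_v$, and let $r(\cdot,\cdot)\in\{a,b\}$ be the radius that applies to a pair. Then
\[
r(z,q)+r(q,v)<x_v-x_z\leq r(z,c)+r(c,v).
\]
If $\sigma(z)\neq\sigma(v)$, both outer expressions equal $a+b$, which is impossible. So $\sigma(z)=\sigma(v)$, and the display gives $r(z,q)<r(z,c)$. This means $\sigma(c)=\sigma(z)\neq\sigma(q)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Claw equations with one batch of queries}\label{alg}
\DontPrintSemicolon
\KwIn{Graph $G=(V,E)$.}
\KwOut{Estimated labels $\hat\sigma$.}
\textbf{Phase 1:} For each claw $K$, form the equation $\sum_{v\in K}y_v=1$ over $\F$. Bring the system to echelon form, and let $F\subseteq V$ index its free variables.\;
\textbf{Phase 2:} If $|F|=1$, set the free variable to $0$. Otherwise query all $v\in F$ and set $y_v=\sigma(v)\bmod2$. Solve for the other variables, and return $\hat\sigma:V\to\{1,2\}$ with $\hat\sigma\equiv y\pmod2$.\;
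\end{algorithm}

There are at most $n^4$ equations, so the running time is polynomial. With high probability all degrees are $O(\log n)$, and there are only $O(n\log^3n)$ equations.

We will also need a way to produce claws. Take three sites with one label at positions $z,c,v$, and a site with the other label at position $q$. They form a \emph{pattern} if
\begin{equation}\label{eq:pattern}
v-a<c<z+a<v,\qquad z+b<q<v-b,\qquad c-b<q<c+b.
\end{equation}
These inequalities imply $z<c<v$, and four nodes that occupy a pattern form a claw with center at $c$. The mirror image of a pattern is a pattern.

\section{Analysis of the algorithm and lower bounds}

In this section we state the guarantees and derive them from a few lemmas. The Supplement contains the remaining proofs.

\subsection{Analysis of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:upper}
Let $\theta_1>\theta_2>0$. There is a constant $C$ such that, for all large $n$, Algorithm~\ref{alg} achieves exact recovery with probability one, and its number of queries $Q$ satisfies
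\[
\E Q\leq Cn^{1-\kappa}\log n.
\]
If $\kappa<1$, then also $Q\leq Cn^{1-\kappa}\log n$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}
As a by-product, Markov's inequality shows that for $\kappa>1$ the algorithm makes no query with probability $1-o(1)$. This includes all parameters covered by the theorems of~\cite{ctl}.
\end{remark}

The number of free variables is the dimension of
\[
W=\Big\{s\in\F^V:\ \sum_{v\in K}s(v)=0\text{ for every claw }K\Big\}.
\]
This space contains the all-ones vector $\mathbf 1$. We bound its dimension by counting nodes with a local property.

\begin{definition}\label{def:suspect}
Two nodes are \emph{linked} if some three other nodes form a claw with each of them. A node $u$ is \emph{left-loose} if it is not the rightmost node of any claw and is not linked to any node in $(x_u-a,x_u)$. \emph{Right-loose} nodes are defined by reflection.

Given a constant $D$, a node $w$ is a \emph{partner} of $u$ if $0\leq x_w-x_u\leq Da$, or if $w$ immediately precedes $u$ on the circle and $x_u-x_w\leq a$. In particular, $u$ is its own partner. A node $u$ is a \emph{suspect} if $(x_u-a,x_u)$ contains no node, or if $u$ is left-loose and has a right-loose partner. Let $Y$ be the number of suspects.
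\end{definition}

\begin{lemma}\label{lma:dim}
There is a constant $D$ such that $\dim W\leq1+Y$ with probability $1-O(n^{-\kappa-1})$.
\end{lemma}

\begin{lemma}\label{lma:suspect}
For every constant $D$, each node is a suspect with probability $O(n^{-\kappa}\log n)$.
\end{lemma}

\begin{lemma}\label{lma:var}
Let $Z$ count the nodes $u$ having a property that is determined by the occupied sites within distance $L=O(\log n)$ of $x_u$. Then $\Var Z\leq O(\log^2n)\,\E Z+O(1)$.
\end{lemma}

\begin{remark}
Lemma~\ref{lma:suspect} is the main step. A loose node forces void segments of total length $\mu$ on one side, so a node and its partner together give the factor $e^{-2\mu}=n^{-\kappa}$. The segments have five free parameters, and a plain union bound would cost a factor $\log^5n$. We use links to confine the parameters to the vicinity of finitely many lines, which leaves a single factor $\log n$.
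\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lma:parity}, the solution set of the system is $(\sigma\bmod2)+W$. If $\dim W=1$, the two solutions correspond to $\sigma$ and $3-\sigma$. Otherwise the queries fix all free variables, and the output is $\sigma$. In both cases the output is correct and $Q\leq2(\dim W-1)$.

By Lemma~\ref{lma:dim}, $Q\leq2Y$ except with probability $O(n^{-\kappa-1})$, and $Q\leq n$ always. By Lemma~\ref{lma:suspect}, $\E Y\leq M$ for some $M=\Theta(n^{1-\kappa}\log n)$. This proves the bound on $\E Q$. Whether $u$ is a suspect depends only on the occupied sites within distance $(D+3)a$. For $\kappa<1$, Lemma~\ref{lma:var} and Chebyshev's inequality therefore give $\Prob(Y>2M)=O(\log^2(n)/M)=o(1)$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\theta_1>\theta_2>0$ and $\kappa<1$. There is a constant $c_0>0$ such that every algorithm making at most $c_0n^{1-\kappa}\log n$ queries achieves exact recovery with probability $o(1)$. The algorithm may be adaptive and randomized, and it may know $\theta_1$ and $\theta_2$.
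\end{theorem}

We use the following \emph{Poisson model}. The number of nodes is Poisson with mean $n$, each node takes an independent uniform site, and edges are formed with the same radii $a$ and $b$. The two communities are then independent Poisson processes of intensity one.

\begin{lemma}\label{lma:genie}
Let $\kappa<1$. In the Poisson model there are a constant $c_1>0$ and a random variable $\mathcal S$ that determines $G$ and has the following property. With probability $1-o(1/n)$, the conditional law of $\sigma$ given $\mathcal S$ is uniform on a set of at least $2^{c_1n^{1-\kappa}\log n}$ assignments.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c_0=c_1/2$ and $T=c_0n^{1-\kappa}\log n$. Run the algorithm in the Poisson model, with an arbitrary output whenever it is undefined or would exceed $T$ queries. Given $\mathcal S$ and its internal randomness, it is a binary decision tree with at most $2^T$ leaves. Each leaf is correct for at most two assignments. By Lemma~\ref{lma:genie}, the success probability is at most $2^{T+1-2T}+o(1/n)=o(1/n)$.

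By Stirling's formula, both communities have exactly $n/2$ nodes with probability $\Theta(1/n)$. Conditioned on this event, the Poisson model is the GBM with uniform $\sigma$. The success probability in the GBM is therefore $o(1)$.
\end{proof}

\begin{remark}
We do not determine the leading constant. On the curve $\kappa=1$, Theorem~\ref{thm:upper} gives $O(\log n)$ expected queries, and we do not claim a matching lower bound there.
\end{remark}

\subsection{The cost of latent positions}

\begin{theorem}\label{thm:observed}
Let $\theta_1>\theta_2>0$ and $\kappa<1$, and suppose that the learner is given the positions and the parameters as well as $G$. There are constants $C,c_0>0$ such that $Cn^{1-\kappa}$ queries suffice for exact recovery with probability $1-o(1)$, while every algorithm making at most $c_0n^{1-\kappa}$ queries succeeds with probability $o(1)$.
\end{theorem}

The proof is in the Supplement. The extra logarithm for latent positions arises because a node, or a whole component, can be translated as its labels are changed, and there are $\Theta(\log n)$ essentially different translations.

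\appendix
\section*{Supplement}

\section{Proof of Lemma~\ref{lma:dim}}

Set $\tau=\mu/4$ and $\varepsilon=\min\{\tau,b\}/3$. Divide the circle into \emph{tiles} of length $5a$ and one shorter leftover arc. A tile is \emph{dense} if each of its open subarcs of length $\varepsilon$ contains nodes of both labels. The \emph{core} of a tile is its initial arc of length $3a$. We need two auxiliary lemmas.

\begin{lemma}\label{lma:dense}
There is a constant $D$ such that, with probability $1-O(n^{-\kappa-1})$, every arc of length $Da$ contains a dense tile.
\end{lemma}

\begin{proof}
Split each tile into $k_0=\lceil15a/\varepsilon\rceil$ equal cells. The number $k_0$ is a constant, and a cell has length $\gamma\log n$ for a constant $\gamma>0$. In a tile that is not dense, some cell misses some label. By~\eqref{eq:void}, the probability that none of $\ell$ given tiles is dense is at most $e^2(2k_0)^\ell n^{-\gamma\ell}$. Choose a constant $\ell$ with $\gamma\ell\geq\kappa+2$, and take a union bound over the at most $n$ runs of $\ell$ consecutive tiles. Then $D=5(\ell+3)$ works.
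\end{proof}

\begin{lemma}\label{lma:pivots}
Suppose that every arc of length $Da$ contains a dense tile. Let $W'\subseteq\F^V$ be a subspace that contains $\mathbf 1$ and whose members are constant on the core of each dense tile. Then there are at least $\dim W'-1$ nodes $u$ with the following property. Either $(x_u-a,x_u)$ contains no node, or there are $s\in W'$ and a partner $w$ of $u$ such that
\begin{equation}\label{eq:break}
\begin{aligned}
s(v)&\neq s(u)&&\text{for all nodes $v$ in }[x_u-2a,x_u),\\
s(v)&\neq s(w)&&\text{for all nodes $v$ in }(x_w,x_w+2a].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Fix the core $I_0$ of a dense tile, and order the nodes around the circle from the left end of $I_0$. The vectors of $W'$ that vanish on $I_0$ form a subspace of dimension $\dim W'-1$. By Gaussian elimination, it has a basis whose members have distinct first nonzero coordinates. Let $s$ be a member of this basis, with first nonzero coordinate $u$. Since $u$ comes after $I_0$, the first line of~\eqref{eq:break} holds.

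Suppose that $(x_u-a,x_u)$ contains a node, so that $s$ takes both values on $[x_u-a,x_u]$. Choose the core $I\subseteq[x_u,x_u+Da]$ of a dense tile, and let $s_I$ be the value of $s$ on it. Let $w$ be the last node in $[x_u-a,\sup I]$ with $s(w)\neq s_I$. It lies to the left of $I$, so the second line of~\eqref{eq:break} holds.

If $x_w\geq x_u$, then $w$ is a partner of $u$. If $x_w<x_u$, then $s_I=s(u)=1$. A node strictly between $w$ and $u$ would have value $1$ by the choice of $w$, and value $0$ by the choice of $u$. So $w$ immediately precedes $u$ and is again a partner.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:dim}]
Adding two claw equations shows that every $s\in W$ takes equal values on linked nodes. The positions
\[
(z,c,q,v)=(0,\;a-\tau,\;a-\tau,\;2a-2\tau)
\]
satisfy each inequality in~\eqref{eq:pattern} with slack at least $\min\{\tau,b\}=3\varepsilon$, because $a\geq4\tau$ and $d\geq2\tau$. They still form a pattern if each is moved by at most $\varepsilon$.

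Consider the core of a dense tile. Consecutive nodes of one community in the core are within distance $\varepsilon$. Translate the pattern so that $z$ is at the first of two such nodes. Density supplies nodes near $c$, $q$ and $v$ that link the two. So each $s\in W$ takes a constant value $s_i$ on the nodes with label $i$ in the core. The claw obtained from the first node of label $1$ lies entirely in the core and gives $3s_1+s_2=0$. Hence $s_1=s_2$.

On the event of Lemma~\ref{lma:dense}, we can now apply Lemma~\ref{lma:pivots} to $W$. Suppose that~\eqref{eq:break} holds. A claw has diameter at most $2a$, so $s$ would sum to $s(u)+3(s(u)+1)=1$ on any claw with rightmost node $u$. There is thus no such claw. Also, $u$ is not linked to a node in $(x_u-a,x_u)$, since the values of $s$ differ. So $u$ is left-loose, and by symmetry $w$ is right-loose. All nodes supplied by Lemma~\ref{lma:pivots} are therefore suspects.
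\end{proof}

\section{Proof of Lemma~\ref{lma:suspect}}

Fix a node $u$ and condition on its position. By symmetry, we take $x_u=0$ and $\sigma(u)=1$. We first find the void segments forced by a loose node. We then study the segments of $u$ and its partner together, and finish with a union bound.

\subsection{Void segments next to a loose node}

For $0<t<\mu$, define the sites
\[
P_1(t)=(t-a,\,1),\qquad P_2(t)=(t-2a,\,1),\qquad P_3(t)=(t-b-\mu,\,2).
\]
As $t$ varies, they trace three disjoint segments with positions in $(-2a,0)$. We write $P_i(l,r)=\{P_i(t):l<t<r\}$. A triple $0<t_1<t_2<t_3<\mu$ is \emph{short} if $t_3-t_1<2b$. We claim that
\begin{equation}\label{eq:short}
\text{for a short triple, }P_1(t_1),\ P_2(t_2),\ P_3(t_3)\text{ and the site of $u$ form a pattern.}
\end{equation}
Indeed, with $c=t_1-a$, $z=t_2-2a$, $q=t_3-b-\mu$ and $v=0$, the three conditions in~\eqref{eq:pattern} become
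\[
0<t_1<t_2<a,\qquad t_2-(2d-\mu)<t_3<\mu,\qquad \mu-a<t_3-t_1<\mu-d+b.
\]
They hold because $\mu\leq a$ and $\mu\leq2d$, and because $\mu-d+b$ equals $2b$ if $\mu=a$ and equals $a$ if $\mu=2d$.

For $\alpha,\beta\geq0$ with $\alpha+\beta\leq\mu$, define
\begin{align*}
A(\alpha,\beta)&=P_1(0,\alpha)\cup P_2(\alpha,\mu-\beta)\cup P_3(\mu-\beta,\mu)\\
&=(-a,\alpha-a)_1\cup(\alpha-2a,\mu-\beta-2a)_1\cup(-b-\beta,-b)_2.
\end{align*}
This set has length $\mu$. For $0\leq g\leq a$, let $\Gamma=(-g,0)_1\cup(-g,0)_2$. Note that
\begin{equation}\label{eq:inGamma}
P_1(t)\in\Gamma\iff t>a-g,\qquad P_2(t)\notin\Gamma,\qquad P_3(t)\in\Gamma\iff t>\mu+b-g.
\end{equation}
Call $(\alpha,\beta)$ \emph{$g$-admissible} if $\alpha\leq a-g$ or $\alpha=\mu$. In these two cases, $|A(\alpha,\beta)\cap\Gamma|$ is at most $(g-b)^+$ and $(g-a+\mu)^+$, respectively. Every $g$-admissible pair therefore satisfies
\begin{equation}\label{eq:outside}
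|A(\alpha,\beta)\setminus\Gamma|\geq\mu-g,\quad\text{with strict inequality if $g>0$ and $\alpha<a$.}
\end{equation}

\begin{lemma}\label{lma:voids}
Suppose that $u$ is not the rightmost node of a claw and that $\Gamma$ is void. Then one of the following holds.
\begin{enumerate}
\item[(i)] $A(\alpha,\beta)$ is void for some $g$-admissible pair $(\alpha,\beta)$.
\item[(ii)] There is a void union $A^*$ of $O(1)$ segments, with positions in $(-2a,0)$, such that $|A^*\setminus\Gamma|\geq\mu+2b-g$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{chain} is a triple $t_1<t_2<t_3$ in $(0,\mu)$ such that each $P_i(t_i)$ is occupied. By~\eqref{eq:short}, no chain is short.

Suppose that an interval $(l,r)\subseteq(0,\mu)$ contains no chain. Let $t'$ be the first $t\in(l,r)$ with $P_1(t)$ occupied. Let $t''$ be the first $t\in(t',r)$ with $P_2(t)$ occupied. Each is set to $r$ if it does not exist. Then
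\begin{equation}\label{eq:greedy}
P_1(l,t')\cup P_2(t',t'')\cup P_3(t'',r)\quad\text{is void.}
\end{equation}
If there is no chain at all, apply this to $(0,\mu)$, and set $\alpha=t'$ and $\beta=\mu-t''$. If $\alpha<\mu$, the site $P_1(\alpha)$ is occupied and so lies outside $\Gamma$. Then $\alpha\leq a-g$, which proves (i).

Otherwise, choose a chain minimizing $t_3-t_1$; this difference is at least $2b$. Let $t_-\leq t_+$ be the first and last $t\in(t_1,t_3)$ with $P_2(t)$ occupied. By these choices, the segments
\[
P_1(t_1,t_+),\qquad P_3(t_-,t_3),\qquad P_2(t_1,t_-),\qquad P_2(t_+,t_3)
\]
are void. Their total length is $2(t_3-t_1)$. Split $(0,t_1)$ and $(t_3,\mu)$ into $O(1)$ open intervals of length at most $2b$. These contain no chain, so we may add the set~\eqref{eq:greedy} for each of them. The resulting void set $A^*$ has length $\mu+t_3-t_1\geq\mu+2b$.

The occupied site $P_3(t_3)$ is outside $\Gamma$, and hence so is $P_3(t)$ for all $t<t_3$. By~\eqref{eq:inGamma}, each $t$ then contributes at most one site to $A^*\cap\Gamma$, and contributes none if $t\leq\mu-g$. Thus $|A^*\cap\Gamma|\leq g$, which proves (ii).
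\end{proof}

\subsection{The void segments of a node and its partner}

This subsection is deterministic. Fix $j\in\{1,2\}$. We think of a partner $w$ at the site $(h,j)$ and put $g=(-h)^+$. Let $\Xi$ be the set of all $\xi=(\alpha,\beta,\alpha',\beta',h)$ such that $-a\leq h\leq Da$ and both $(\alpha,\beta)$ and $(\alpha',\beta')$ are $g$-admissible. It is a finite union of polytopes. Write $A=A(\alpha,\beta)$, and let
\[
B=(h+a-\alpha',\,h+a)_j\cup(h+2a-\mu+\beta',\,h+2a-\alpha')_j\cup(h+b,\,h+b+\beta')_{3-j}
\]
be the corresponding set to the right of $w$. Put $U(\xi)=A\cup B\cup\Gamma$, a union of eight segments. The sets $A\setminus\Gamma$, $B\setminus\Gamma$ and $\Gamma$ are disjoint. So~\eqref{eq:outside} and its mirror image give
\begin{equation}\label{eq:total}
|U(\xi)|=|A\setminus\Gamma|+|B\setminus\Gamma|+2g\geq2\mu.
\end{equation}
A site is \emph{available} if it lies in none of the eight closed segments with the same endpoints. Some of these closed segments may be single points.

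A \emph{test for $u$} consists of a site $u'\in(-a,0)_1$ and three further sites. The three sites must form a pattern with the site of $u$, and also with $u'$ in its place. A \emph{test for $w$} is defined in the same way, using the site $(h,j)$ and a site $w'\in(h,h+a)_j$. The \emph{margin} of a test is the minimum of the slacks in all its defining inequalities and of the distances from each of its four sites to the closed segments with the same label. Let $\rho(\xi)\geq0$ be the largest margin of a test for $u$ or for $w$. Finally, set
\[
\Phi(\xi)=|U(\xi)|-2\mu+\tfrac12\rho(\xi)\geq0.
\]

\begin{lemma}\label{lma:lines}
There are a constant $c_2>0$ and a nonempty union $\mathcal L$ of $O(1)$ lines in $\mathbb R^5$ such that $\Phi(\xi)\geq c_2\dist(\xi,\mathcal L)$ for all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
We first show that the zeros of $\Phi$ lie on finitely many lines. Suppose that $\Phi(\xi)=0$. If $\alpha=\alpha'=a$, then $\beta=\beta'=0$, and $\xi$ lies on a line parametrized by $h$. We include this line in $\mathcal L$. By~\eqref{eq:outside} and~\eqref{eq:total}, it contains all zeros with $h<0$.

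So let $h\geq0$ and $\alpha<a$. The case $\alpha'<a$ follows by the reflection that exchanges $u$ and $w$. All sites in $(\alpha-a,0)_1$ are available. If three available sites formed a pattern with $u$, then choosing $u'$ slightly to the left of $u$ would give a test with positive margin. Since $\rho(\xi)=0$, we conclude that
\begin{equation}\label{eq:nopattern}
\text{no three available sites form a pattern with the site of $u$.}
\end{equation}
Patterns are defined by strict inequalities, so finite sets of sites do not affect~\eqref{eq:nopattern}. We write $\doteq$ for equality up to a finite set.

\emph{Step 1: the shape of $B$.}
Let $\bar P_i(t)$ be the reflection of $P_i(t)$ in the origin. These sites have positive positions, so they can be unavailable only because of $B$. For each $t\in(0,\mu)$, at least one of $\bar P_1(t),\bar P_2(t),\bar P_3(t)$ is unavailable. Otherwise a short triple close to $t$ would contradict~\eqref{eq:nopattern}, by the mirror image of~\eqref{eq:short}. But $|B|=\mu$. Hence, for all but finitely many $t$, there is exactly one index $i(t)$ with $\bar P_{i(t)}(t)$ unavailable, and $B\doteq\{\bar P_{i(t)}(t):0<t<\mu\}$.

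The step function $i(t)$ is nondecreasing. To see this, suppose that it drops to the value $i_0$ at $t_0$. Choose $t_1<t_2<t_3$ with $t_i$ slightly below $t_0$ for $i\leq i_0$ and slightly above $t_0$ for $i>i_0$. This triple is short and all three sites $\bar P_i(t_i)$ are available, contrary to~\eqref{eq:nopattern}. It follows that, up to a finite set, $B$ is the reflection of $A(\bar\alpha,\bar\beta)$ for some $\bar\alpha,\bar\beta\geq0$ with $\bar\alpha+\bar\beta\leq\mu$.

In particular, with finitely many exceptions, the sites in $(\alpha-a,a-\bar\alpha)_1$ are available. So are the sites with label $2$ and position outside $[-b-\beta,-b]\cup[b,b+\bar\beta]$.

\emph{Step 2: $u$ as the center.}
Suppose that $\alpha+\bar\alpha<\mu$. Take available sites with label $1$ at $z$ slightly above $\alpha-a$ and at $v$ slightly below $a-\bar\alpha$. Then $-a<z<0<v<a$ and
\[
v-z>2a-\mu=\max\{a,2b\}.
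\]
The interval $(z+b,v-b)$ is therefore nonempty and meets $(-b,b)$. An available site with label $2$ in the intersection completes a pattern with $c=0$. This contradicts~\eqref{eq:nopattern}, so $\alpha+\bar\alpha\geq\mu$.

\emph{Step 3: $u$ as the middle leaf.}
Suppose that $\beta+\bar\beta<\mu$. Take available sites with label $2$ at $z<-b-\beta$ and $v>b+\bar\beta$, with $v-z$ slightly below
\[
2b+\mu=\min\{a+2b,2a\}.
\]
Then $a<v-z<2a$, $v<a+b$ and $z>-a-b$. The interval $(v-a,z+a)$ is therefore nonempty and meets $(-b,b)$. An available site with label $2$ in the intersection completes a pattern with $q=0$. This contradicts~\eqref{eq:nopattern}, so $\beta+\bar\beta\geq\mu$.

\emph{Step 4: the lines.}
Since $\alpha+\beta\leq\mu$ and $\bar\alpha+\bar\beta\leq\mu$, Steps 2 and 3 force $\beta=\bar\alpha=\mu-\alpha$ and $\bar\beta=\alpha$. Thus
\[
B\doteq(a-\mu+\alpha,\,a)_1\cup(b,\,b+\alpha)_2.
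\]
Compare this with the definition of $B$. The part with label $3-j$ gives $\beta'=\alpha$ if $j=1$, and $\beta'=\mu-\alpha$ if $j=2$.

If $\beta'>0$, the left endpoint of that part gives $h=0$ if $j=1$, and $h=d-\mu+\alpha$ if $j=2$. The two segments of $B$ with label $j$ are separated by $a-\mu+\beta'>0$, so one of them must be empty. Hence $\alpha'\in\{0,\mu-\beta'\}$, and $\xi$ lies on one of two lines parametrized by $\alpha$.

If $\beta'=0$, then $\alpha$ and $\beta$ are determined, and so is $B$ up to a finite set. Either $\alpha'=0$, or $h+a-\alpha'$ is the left endpoint of $B$. So $\xi$ lies on one of two lines parametrized by $h$. This completes the construction of $\mathcal L$.

\emph{Step 5: linear growth.}
The remaining argument is a standard polyhedral error bound, in the spirit of~\cite{hoffman}. The function $|U(\xi)|$ is continuous and piecewise affine. For each of the finitely many assignments of roles in a test, the margin is built by minima and maxima from affine functions of $\xi$ and the four positions. We may let these positions range over the box $[-(D+3)a,(D+3)a]^4$, since the same formula is nonpositive when they do not form a test. Maximizing over a box preserves continuity. It also preserves being piecewise affine, because a projection of a finite union of polyhedra is again such a union. Hence $\Xi$ is covered by finitely many polytopes on each of which $\Phi$ is affine.

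Divide all lengths by $\log n$. Then $\Xi$, $\Phi$ and $\mathcal L$ no longer depend on $n$. Write a point $\xi$ of one of the polytopes as a convex combination of its vertices. Let $\lambda$ be the total weight of the vertices at which $\Phi>0$. Then $\Phi(\xi)\geq c_3\lambda$ for a constant $c_3>0$. If $\lambda<1$, renormalizing the other weights gives a zero of $\Phi$ within distance $\lambda\operatorname{diam}\Xi$ of $\xi$. If $\lambda=1$, we use that $\dist(\cdot,\mathcal L)$ is bounded on $\Xi$. In both cases $\dist(\xi,\mathcal L)=O(\lambda)$. The claimed inequality follows, and it is unchanged when lengths are scaled back.
\end{proof}

\subsection{The union bound}

\begin{proof}[Proof of Lemma~\ref{lma:suspect}]
By~\eqref{eq:void}, the arc $(-a,0)$ contains no node with probability $O(e^{-2a})=O(n^{-\kappa})$. It remains to treat the event that $u$ is left-loose and has a right-loose partner $w$. Put $g=(-x_w)^+$. Then $\Gamma$ is void by the definition of a partner. Apply Lemma~\ref{lma:voids} to $u$, and its mirror image to $w$.

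Suppose that alternative (ii) holds for at least one of the two nodes. Adding lengths as in~\eqref{eq:total}, we obtain a void union of $O(1)$ segments within distance $(D+3)a$ of $u$, of length at least $2\mu+2b$. Rounding the endpoints inward to integers loses length $O(1)$ and leaves $(\log n)^{O(1)}$ possible sets. By~\eqref{eq:void}, this case has probability at most
\[
(\log n)^{O(1)}e^{-2\mu-2b}=o(n^{-\kappa}).
\]

Otherwise, $U(\xi^*)$ is void for $j=\sigma(w)$ and some $\xi^*\in\Xi$ with last coordinate $x_w$. We treat the two values of $j$ separately. Fix a maximal $1$-separated subset $\mathcal N$ of $\Xi$ in the maximum norm, and choose $\xi\in\mathcal N$ within distance $1$ of $\xi^*$. Corresponding endpoints in $U(\xi)$ and $U(\xi^*)$ differ by at most $2$. Shortening each segment of $U(\xi)$ by $2$ at both ends therefore gives a void set $U^-(\xi)$ of length at least $|U(\xi)|-32$.

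If $\rho=\rho(\xi)>4$, take a test with margin $\rho$, chosen as a function of $\xi$ and $j$ only. Consider the four segments of length $\rho/2$ centered at its sites. They are disjoint from $U(\xi)$. Suppose that each contains a node. Replace the four sites by these nodes, and the coordinate $h$ of $\xi$ by $x_w$. Every position moves by at most $\rho/4$, and each inequality of the test involves two positions, so all the inequalities remain true. Then $u$ is linked to a node in $(-a,0)$, or $w$ is linked to a node in $(x_w,x_w+a)$. This contradicts looseness. Hence one of the four segments is void, and we add it to $U^-(\xi)$. If $\rho\leq4$, we use $U^-(\xi)$ alone.

In either case, one of at most four sets determined by $\xi$ and $j$ is void, and each of them has length at least $2\mu+\Phi(\xi)-34$. By~\eqref{eq:void} and Lemma~\ref{lma:lines}, the probability in question is at most
\[
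O(e^{-2\mu})\sum_{\xi\in\mathcal N}e^{-c_2\dist(\xi,\mathcal L)}.
\]
The set $\Xi$ has diameter $O(\log n)$, and $\mathcal L$ consists of $O(1)$ lines. By a volume comparison, at most $O((r+1)^4\log n)$ points of $\mathcal N$ lie within distance $r+1$ of $\mathcal L$. The sum is therefore at most $O(\log n)\sum_{r\geq0}(r+1)^4e^{-c_2r}=O(\log n)$. Since $e^{-2\mu}=n^{-\kappa}$, the lemma follows.
\end{proof}

\section{Proof of Lemma~\ref{lma:var}}

\begin{proof}
Let $Z_v$ be the value of $Z$ after $x_v$ is replaced by an independent copy $x_v'$. The Efron--Stein inequality~\cite[Theorem 3.1]{blm} states that
\[
\Var Z\leq\sum_v\E\big[((Z-Z_v)^+)^2\big].
\]
In the original configuration, let $Z(x)$ be the number of counted nodes within distance $L$ of $x$, and let $\Lambda$ be the largest number of nodes in an arc of length $2L$. By locality, $(Z-Z_v)^+\leq Z(x_v)+Z(x_v')$. Since $Z(x)\leq\Lambda$, double counting gives
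\[
\sum_vZ(x_v)^2\leq\Lambda^2Z,\qquad
\sum_v\E\big[Z(x_v')^2\mid x_1,\dots,x_n\big]\leq n\Lambda\frac{2L}{N}Z=4L\Lambda Z.
\]
Hence $\Var Z\leq2\,\E[(\Lambda^2+4L\Lambda)Z]$. A Chernoff bound shows that $\Lambda\leq C\log n$ with probability at least $1-n^{-3}$ for a large constant $C$. As $\Lambda,Z\leq n$ always, the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lma:genie}}\label{sec:genie}

\begin{proof}
Divide the circle into $J=\lfloor N/(4a)\rfloor$ equal \emph{blocks}. Their contents are independent in the Poisson model. Within a block, we measure positions from its midpoint. Let $k=\lfloor d/4\rfloor$. A \emph{type} is a pair $p=(p_1,p_2)\in[k]^2$. Note that $Jk^2=\Theta(n\log n)$.

\emph{Case 1: $\theta_1\leq2\theta_2$.}
Here $d\leq b$ and $n^{-\kappa}=e^{-4d}$. Call a block a \emph{slot} of type $p$ if the following conditions hold.
\begin{itemize}
\item For $i=1,2$, the segments $(p_i-1-a,\;p_{3-i}-b)_i$ and $(p_{3-i}-1+b,\;p_i+a)_i$ are void.
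\item For $i=1,2$, the segment $(p_i+a,\;p_i+a+1)_i$ contains a node.
\item The set $(p_1-1,p_1)_1\cup(p_2-1,p_2)_2$ contains exactly one node, called the \emph{hidden} node.
\end{itemize}
All these segments are disjoint and lie in the block. The four void segments have total length $4d+4$. Each type therefore occurs with probability
\[
e^{-4d-4}(1-e^{-1})^2\cdot2e^{-2}=\Theta(n^{-\kappa}).
\]
Different types exclude each other, because the first node with label $i$ to the right of position $a$ determines $p_i$. So the number $m$ of slots is binomial with mean $\Theta(n^{1-\kappa}\log n)$. By a Chernoff bound, it is at least half its mean with probability $1-o(1/n)$.

Let $\mathcal S$ reveal the slots, their types, the name of the hidden node of each slot, and the names and sites of all other nodes. Consider a hidden node and a label $i$. Whichever admissible site the hidden node occupies, its connection interval for label $i$ has one endpoint in each of the two void segments with label $i$. Its neighbors with label $i$ are thus exactly the other nodes with that label between the two segments. Hidden nodes of different blocks are not adjacent. Hence $\mathcal S$ determines $G$. Given $\mathcal S$, the hidden nodes are independent, and each is uniform on its two unit segments. So $\sigma$ is uniform on $2^m$ assignments.

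\emph{Case 2: $\theta_1>2\theta_2$.}
Here $n^{-\kappa}=e^{-2a}$. Call a block a \emph{wall} of type $p$ if, for $i=1,2$, the segment $(p_i-1,p_i)_i$ contains a node and $(p_i,p_i+a)_i$ is void. The \emph{cut point} of a wall is its position $k$. Each type has probability $(1-e^{-1})^2n^{-\kappa}$. Different types exclude each other, because the last node with label $i$ before the cut point determines $p_i$. So the number $m$ of walls is binomial with mean $\Theta(n^{1-\kappa}\log n)$, and it is at least half its mean with probability $1-o(1/n)$. Given the set of walls, their types are independent and uniform.

No edge crosses a cut point. Indeed, two nodes on opposite sides of it are more than $a$ apart if their labels agree, and more than $a-k>b$ apart otherwise.

Number the walls in the order of the blocks. For odd $l<m$, let \emph{piece} $l$ be the arc between the cut points of walls $l$ and $l+1$, together with its nodes. Every piece contains nodes, since wall $l+1$ has nodes just before its cut point. The \emph{class} of a piece is the ordered pair of the types of its two walls. The \emph{conjugate} class is obtained by exchanging the two coordinates in both types.

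Given $m$, the classes of the $\lfloor m/2\rfloor$ pieces are independent and uniform on $k^4$ values. By a Chernoff bound, with probability $1-o(1/n)$ every class occurs at least $\lfloor m/2\rfloor/(2k^4)$ times. Choose a maximum matching of the pieces into pairs with conjugate classes, by a rule that depends only on the sequence of wall types. With probability $1-o(1/n)$, its size $m'$ satisfies
\[
m'\geq\frac{k^4}{2}\left(\frac{\lfloor m/2\rfloor}{2k^4}-1\right)\geq\frac m{10}.
\]

The \emph{move} associated with a matched pair exchanges the two pieces and flips all labels in both. The arc between the pieces is translated by the difference of their lengths. Nodes keep their names. We check three properties of a move.

First, it preserves the sequence of wall types. All translations are by multiples of the block length. A block that is not a wall is translated and possibly flipped, and so it is still not a wall. At each cut point, the left part of a wall of the original type meets the right part of a wall of the same type. Together they form a wall of that type. Consequently, the matching is preserved, and the move is an involution.

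Second, it preserves $G$. No edge crosses a cut point before or after the move. Between consecutive cut points, distances and equalities of labels are unchanged.

Third, it preserves the law of the model. On each event that specifies the walls and their types, the move applies one fixed length-preserving bijection of the set of sites to all nodes. It maps this event onto another event of the same kind.

The $m'$ moves commute, since they act on different entries in the sequence of arcs. They therefore define a law-preserving action of $\mathbb Z_2^{m'}$ on the configurations with a given sequence of wall types. Let $\mathcal S$ be the orbit of the configuration. It determines $G$, and given $\mathcal S$ the configuration is uniform on its orbit. Different subsets of the moves flip different sets of nodes. So $\sigma$ is uniform on $2^{m'}$ assignments.
\end{proof}

\section{Proof of Theorem~\ref{thm:observed}}

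\begin{proof}
\emph{Upper bound.}
Following~\cite{gmps23}, let $H$ be the graph joining nodes at distance in $(b,a]$. Such a pair is adjacent in $G$ if and only if its labels agree. One query for each component of $H$ therefore suffices. The number of components is the dimension of the space $W'\subseteq\F^V$ of vectors that are constant on components.

Two consecutive nodes in the core of a dense tile have a common neighbor in $H$. Indeed, $\varepsilon\leq d/6$, so we can take any node within distance $\varepsilon$ of the point $(a+b)/2$ to the right of the first one. Thus Lemma~\ref{lma:pivots} applies to $W'$ on the event of Lemma~\ref{lma:dense}. It gives $\dim W'\leq1+Z$, where $Z$ counts the nodes $u$ for which either $(x_u-a,x_u)$ contains no node, or all of the following hold:
\begin{itemize}
\item $u$ has no neighbor in $H$ on its left;
\item $u$ and its predecessor have no common neighbor in $H$;
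\item some partner $w$ of $u$ has no neighbor in $H$ on its right.
\end{itemize}

The first alternative has probability $O(e^{-2a})$. Suppose that it fails and the second holds. Place $u$ at $0$, its predecessor at $-g$, and $w$ at $h$. Then $g\leq b$, and there are no nodes in
\[
(-a,-b)\cup(-g,0)\cup(b,a-g)\cup(h+b,h+a),
\]
where the third interval is empty if $g\geq d$. This union has length $2d+g$ if $h=-g$, and length at least $2d+\min\{g+h,d\}$ if $h\geq0$. It is void for both labels. Rounding $g$ and $h$ to integers and using~\eqref{eq:void}, we bound the probability by
\[
O(e^{-4d})\Big(\sum_{g\geq0}e^{-2g}+\sum_{g,h\geq0}e^{-2(g+h)}+e^{-2d}\log^2n\Big)=O(e^{-4d}).
\]
Hence $\E Z=O(n^{1-\kappa})$. Lemma~\ref{lma:var} and Chebyshev's inequality give $Z=O(n^{1-\kappa})$ with probability $1-o(1)$.

\emph{Lower bound.}
Repeat the construction of Section~\ref{sec:genie}, allowing only the $k$ types with $p_1=p_2$. The number $m$ of slots or walls is now $\Omega(n^{1-\kappa})$ with probability $1-o(1/n)$.

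In Case 1, the two unit segments of a slot have the same positions. The labels of the hidden nodes thus remain independent and uniform after all positions are revealed. In Case 2, flipping the labels of a single piece, without moving it, preserves the walls, the positions, the graph and the law. We reveal the orbit under these $\lfloor m/2\rfloor$ flips.

In both cases the revealed information determines $G$ and all positions, and it leaves $\sigma$ uniform on at least $2^{\lfloor m/2\rfloor}$ assignments. The decision-tree argument in the proof of Theorem~\ref{thm:lower} now gives the claim.
\end{proof}

\end{document}
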